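# Minimax limits of estimation and selection in heterogeneous regression with many Gaussian functional predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Ma and Fang (2022) studied functional linear regression with subgroup-specific intercepts and a diverging number $q$ of relevant predictors. Their error bound for one coefficient function grows like $q^2$ and requires $q=o(n^{1/2})$. We find the true dependence on $q\approx n^\theta$ for $q$ fully observed, jointly Gaussian predictors with unknown, well-conditioned correlation. We assume intercepts of bounded mean square, well-spaced eigenvalues of order $k^{-a}$, and coefficients $O(k^{-b})$, where $a\ge2$ and $b>a/2+1$. Put $\gamma=1-1/(a+2b)$. For $\theta<\gamma^2$, the minimax risk for one coefficient function is the single-predictor rate up to logarithms. For $\theta>\gamma$, it does not tend to zero. In between, it equals
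$$n^{-(2b-1)(1-\theta/\gamma)}\exp\{-(c+o(1))\sqrt{\log n}\},$$
with an explicit $c$ that depends on the condition number of the correlation operator. We determine the minimal signal for selecting among the $q$ predictors to the same precision. The lower bounds hold even when the subgroups and their intercepts are known.

*AMS 2020 subject classifications:* primary 62R10; secondary 62C20.

*Keywords:* Functional data analysis; High-dimensional functional predictors; Minimax lower bound; Variable selection.

## 1. Introduction

Regression of a scalar on a single random curve is well understood. Suppose that the covariance eigenvalues decay like $k^{-a}$ and the coefficients of the slope like $k^{-b}$. Hall and Horowitz [9] showed that the optimal squared $L^2$ error is then $n^{-(2b-1)/(a+2b)}$. Hilgert et al. [10] obtained optimal tests that the slope is zero.

Estimation and selection with several curves were studied by Lian [14], Fan et al. [5] and Kong et al. [12]. Guo et al. [7] derived minimax prediction rates. Prediction risk aggregates over all predictors, so it does not say how well a given one can be learned. For additive models, Gregory et al. [6] gave sufficient conditions under which one component can be estimated as if the others were known.

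Our starting point is Zhang et al. [20], who allow both latent subgroups and a diverging number $q$ of relevant curves. Let $K$ be the number of subgroups, $|g_{\min}|$ the smallest subgroup size and $s$ the truncation level. Their Remark 3 gives, for each $j$,
$$\|\hat b_j-b_j\|^2=O_p\{s^a(K+qs+q^2)\,n\,|g_{\min}|^{-2}\}.\tag{1}$$
For selection, their condition (C6) asks each nonzero squared signal to dominate the same quantity. The term $q^2$ accumulates the errors of $q$ separate functional principal component analyses (FPCA), and it forces $q=o(n^{1/2})$. We ask how much of this dependence on $q$ is unavoidable.

The real obstacle is confounding. Each curve has infinitely many weak scores, and together these can imitate the effect of another curve. Related questions have been studied for dense scalar regression with unknown covariance. Verzelen and Gassiat [19] proved an impossibility result for the explained variance. Kong and Valiant [13] bounded its sample complexity by polynomial approximation. Bradic et al. [3] studied tests for one coefficient, and Lu [15] studied the minimax rate for a linear functional when the dimension is proportional to $n$. These problems have one fixed dimension, whereas ours has a decaying signal at every scale. A stretched-exponential factor also occurs in the bounds of Aronow and Lopatto [1] for variance estimation under rough designs.

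This study advances on the existing ones in three respects. All statements concern $q$ fully observed Gaussian predictors under conditions (A1)–(A4) below.

First, we locate two phase transitions. The other predictors cost at most logarithmic factors for $q$ polynomially below $n^{\gamma^2}$, where $\gamma=1-1/(a+2b)$, and this range extends well beyond $n^{1/2}$. Above $n^{\gamma^2}$ they cost a power of $n$. Above $n^\gamma$ they make consistent estimation impossible.

Second, we find the exact constant in the second-order term of the logarithm of the risk, and likewise for the selection threshold. To our knowledge, neither constant was known. The lower bound hides a tridiagonal covariance along a chain of about $\sqrt{\log n}$ frequency bands of geometrically increasing dimension.

Third, we give a matching estimator that needs neither the eigenfunctions nor the subgroups. It repeats FPCA on fresh data at every step, so that FPCA errors average out.

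Section 2 describes the model and the estimator. Section 3 states the conditions and theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2. Heterogeneous regression with many functional predictors

### 2.1. Model

We observe independent pairs $(x_i,y_i)$ with $x_i=(x_{i1},\dots,x_{iq})\in L^2[0,1]^q$ and
$$y_i=\mu_i+\sum_{j=1}^q\int_0^1x_{ij}(t)b_j(t)\,dt+\epsilon_i,\qquad i\in\{1,\dots,n\}.\tag{2}$$
The intercepts $\mu_i$ are unknown constants, and subjects with equal intercepts form a subgroup. Some of the functions in $\boldsymbol b=(b_1,\dots,b_q)$ may be zero.

The $x_i$ are centred and identically distributed, with covariance operator $\Sigma$. Let $\Gamma_j=\sum_kv_{jk}\,\phi_{jk}\otimes\phi_{jk}$ be the covariance operator of predictor $j$, where $\{\phi_{jk}\}_k$ is an orthonormal basis. Write $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_q)$ and $\beta_{jk}=\langle b_j,\phi_{jk}\rangle$.

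Section 3 assumes that $v_{jk}\asymp k^{-a}$, $|\beta_{jk}|\lesssim k^{-b}$ and $\lambda_-\Gamma\preceq\Sigma\preceq\lambda_+\Gamma$. Put
$$r=a+2b-1,\qquad \gamma=\frac r{r+1},\qquad \kappa=\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}}.$$

### 2.2. Estimation

Split the sample into batches of size $N=\lfloor n/\log^3n\rfloor$. For a batch $\mathcal I$, let $(\hat v_{jk},\hat\phi_{jk})$ be the eigenpairs of $\hat\Gamma_j=N^{-1}\sum_{i\in\mathcal I}x_{ij}\otimes x_{ij}$. At truncation level $s$, define
$$\hat P_{j,s}=\sum_{k\le s}\hat\phi_{jk}\otimes\hat\phi_{jk},\qquad \hat B_{j,s}=\sum_{k\le s}\frac{\hat\phi_{jk}\otimes\hat\phi_{jk}}{\max(\hat v_{jk},n^{-a})}.$$
Let $\hat P_s$ and $\hat B_s$ be the block-diagonal operators with these blocks. An update of a current estimate $f$, with step size $\eta$, uses two unused batches $\mathcal I$ and $\mathcal I'$:
$$f^+=\hat P_sf+\eta\,\hat B_s\,\frac1N\sum_{i\in\mathcal I'}x_i\,(y_i-\langle x_i,f\rangle).\tag{3}$$

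### 2.3. Computational algorithm

Fix an integer $L$ so large that $J=\lfloor(\kappa^{2L}/36)^{1/r}\rfloor\ge2$. Set $\eta_0=0$ and take the Chebyshev step sizes
$$\eta_k^{-1}=\frac{\lambda_++\lambda_-}2+\frac{\lambda_+-\lambda_-}2\cos\frac{(2k-1)\pi}{2L},\qquad k\in\{1,\dots,L\}.$$
Given an integer resolution $h$, proceed as follows.

Step 1: Set $f=0$ and $s=1$.

Step 2: Apply (3) at level $s$ with $\eta_0,\eta_1,\dots,\eta_L$ in turn. We call this a stage.

Step 3: If $s<hq^{1/r}$, replace $s$ by $Js$ and return to Step 2. Otherwise output $\hat b_j=\hat P_{j,h}f_j$, computed from one more batch.

For selection, compute $\lceil\log n\rceil$ pairs $(\hat b_j,\hat b_j')$ from disjoint batches. Select $j$ if $\langle\hat b_j,\hat b_j'\rangle>h^{1-2b}\log n$ for a majority of the pairs. In all, $O(\log^2n)$ batches are used.

**Remark 1.** The coarse-to-fine schedule is borrowed from cascadic multigrid [2]. In the last stages $qs$ may exceed $n$. The total variance of $f$ then increases while its bias continues to fall. Using more basis functions than observations to reduce bias goes back to the higher-order estimators of Robins et al. [17]; see also [13].

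## 3. Theoretical properties

Fix $a\ge2$, $b>a/2+1$, $M\ge5$, $0<\lambda_-<1<\lambda_+$ and $\theta>0$, and let $q=\lceil n^\theta\rceil$. Note that $r>5$. Let $\mathcal P_n$ be the class of models (2) satisfying the following conditions.

(A1) $M^{-1}k^{-a}\le v_{jk}\le Mk^{-a}$ and $v_{jk}-v_{j,k+1}\ge M^{-1}k^{-a-1}$ for all $j,k$.

(A2) $|\beta_{jk}|\le Mk^{-b}$ for all $j,k$.

(A3) The predictors are jointly Gaussian, and $\lambda_-\Gamma\preceq\Sigma\preceq\lambda_+\Gamma$.

(A4) $n^{-1}\sum_i\mu_i^2\le M$. The errors are independent of each other and of the predictors, with mean zero and variance at most one.

**Remark 2.** Conditions (A1) and (A2) correspond to (C2) and (C3) of [20]. Our range of $(a,b)$ contains theirs, since their (C1) and (C2) imply $a\ge5$ and their (C5) implies $b>a+3/2$. Condition (A3) strengthens their (C7): it assumes normality and bounds the correlation of all scores on both sides. Nothing is assumed about the number, sizes or separation of the subgroups.

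The minimax risk for one coefficient function is
$$\mathcal R_n=\inf_{\hat b_1}\sup_{\mathcal P_n}\mathrm E\|\hat b_1-b_1\|^2.$$

**Theorem 1.** *Under (A1)–(A4), the following hold.*

(i) *If $\theta<\gamma^2$, then $\mathcal R_n=n^{-(2b-1)/(a+2b)}(\log n)^{O(1)}$.*

(ii) *If $\gamma^2<\theta<\gamma$, then*
$$\mathcal R_n=n^{-(2b-1)(1-\theta/\gamma)}\exp\Big[-\{2(2b-1)+o(1)\}\sqrt{(\theta/\gamma^2-1)\log\kappa\,\log n}\Big].$$

(iii) *If $\theta>\gamma$, then $\mathcal R_n\asymp1$.*

For selection, consider the models in $\mathcal P_n$ whose nonzero coefficient functions all satisfy $\|b_j\|^2\ge\tau$. Let $\mathcal S_n$ be the infimum of those $\tau$ for which some procedure recovers $\{j:b_j\ne0\}$ with probability at least $3/4$ in every such model. Put $\theta_S=\gamma(2r-1)/(2r+1)$.

**Theorem 2.** *Under (A1)–(A4), the following hold.*

(i) *If $\theta<\theta_S$, then $\mathcal S_n=n^{-(2b-1)/(a+2b-1/2)}(\log n)^{O(1)}$.*

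(ii) *If $\theta_S<\theta<\gamma$, then*
$$\mathcal S_n=n^{-(2b-1)(1-\theta/\gamma)}\exp\Big[-\{2(2b-1)+o(1)\}\sqrt{\big(1-\tfrac1{2r}\big)(\theta/\theta_S-1)\log\kappa\,\log n}\Big].$$

(iii) *If $\theta>\gamma$, then $\mathcal S_n\asymp1$.*

**Remark 3.** The lower bounds use standard normal errors and hold for any fixed, known intercepts. They therefore apply to every method of subgroup analysis, including one that is told the true subgroups. They persist if independent irrelevant predictors are added, or if the curves are observed discretely with noise. The estimation lower bounds hold with probability at least $1/4$, so they also limit uniform $O_p$ bounds of the form (1). For $a>5$, the hard instances have twice continuously differentiable curves, as required in [20].

**Remark 4.** Since $\gamma^2>25/36$, Theorem 1(i) covers every polynomial growth of $q$ allowed in [20]. On $\mathcal P_n$, the dependence of (1) on $q$, $K$ and $|g_{\min}|$ can thus be removed throughout that range, up to logarithms. The exponents in both theorems do not depend on $\lambda_\pm$. An arbitrarily small fixed allowance for unknown correlation produces both transitions.

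**Remark 5.** The constant has a simple informal explanation. One Chebyshev step divides the squared bias by $\kappa^2$, provided the dimension grows by the factor $\kappa^{2/r}$. A step in dimension $D>n$ multiplies the variance by about $D/n$. Reaching dimension $ne^x$ therefore inflates the variance by about $\exp\{rx^2/(4\log\kappa)\}$. Appendix B shows that no procedure can avoid this cost.

## 4. Conclusions

For well-conditioned Gaussian predictors, the limit on their number comes from confounding by high-order scores and lies well beyond $n^{1/2}$. Between the two transitions, we have determined the estimation risk and the selection threshold up to a factor $\exp\{o(\sqrt{\log n})\}$.

The upper bounds assume fully observed curves and known $a$, $b$ and $\lambda_\pm$, and they count all candidate predictors in $q$. We do not claim matching upper bounds when the $q$ predictors must first be found among many more, or when the predictors are not Gaussian. Recovery of the subgroups themselves is a separate question that is not treated here.

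## Appendix

Throughout, $n$ is large. The positive constants $C$ and $c$ may depend on all fixed parameters, including $L$, but not on $n$ or on the member of $\mathcal P_n$.

We treat both theorems together, taking $\nu=1$ for estimation and $\nu=1/2$ for selection. Define
$$\theta_\nu=\gamma\Big(1-\frac1{r+\nu}\Big),\qquad \Delta_\nu=1-(r+\nu)\Big(1-\frac\theta\gamma\Big)=(r+\nu-1)\Big(\frac\theta{\theta_\nu}-1\Big).$$
Then $\theta_1=\gamma^2$ and $\theta_{1/2}=\theta_S$. Since $r>5$,
$$\theta_\nu>15/22,\qquad 1/(r+\nu)<2/11.\tag{4}$$
Part (ii) of each theorem says that the rate is $h^{1-2b}$ with
$$h=n^{1-\theta/\gamma}e^{(1+o(1))x_\nu},\qquad x_\nu=2\sqrt{r^{-1}\Delta_\nu\log\kappa\,\log n}.$$

## Appendix A. Auxiliary lemmas and proof of the upper bounds

Put $\bar n=n/\log^8n$ and $\delta_s=s/\sqrt{\bar n}$. Define
$$P_{j,s}=\sum_{k\le s}\phi_{jk}\otimes\phi_{jk},\qquad B_{j,s}=\sum_{k\le s}v_{jk}^{-1}\phi_{jk}\otimes\phi_{jk},\qquad \Lambda_{j,s}=\sum_{k\ge1}v_{j,\min(k,s)}\,\phi_{jk}\otimes\phi_{jk}.$$
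The first lemma uses the resolvent method, as in [4].

**Lemma 1.** *Fix $j$ and $s=O(n^{1/3})$, and drop these indices from the operators. Then*
$$\mathrm E\|\Lambda^{1/2}(\hat B-B)\Lambda^{1/2}\|_{HS}^2\le\delta_s^2,\qquad \mathrm E\|\Lambda^{1/2}(\hat P-P)\Lambda^{1/2}\|_{HS}^2\le\delta_s^2v_s^2,$$
$$\|\Lambda^{1/2}(\mathrm E\hat P-P)\Lambda^{1/2}\|\le\delta_s^2v_s.$$

**Proof.** Let $\tau=(v_s+v_{s+1})/2$. Summing the gaps in (A1) gives $|v_k-\tau|\ge c|k^{-a}-(s+1/2)^{-a}|$. Hence $\sum_kv_k/|v_k-\tau|\le Cs\log(2s)$. Define
$$\Xi^2=\sum_{k,l}\frac{\langle\phi_k,(\hat\Gamma-\Gamma)\phi_l\rangle^2}{|v_k-\tau|\,|v_l-\tau|}.$$
For each $m$, the inner product has $L^{2m}$ norm at most $C_m(v_kv_l/N)^{1/2}$. Minkowski's inequality gives $\|\Xi\|_{L^{2m}}\le C_ms\log(2s)/\sqrt N$. So $\Pr(\Xi>1/2)$ is smaller than any power of $n$. As $\hat P$ and $\hat B$ are polynomially bounded, this event contributes negligibly to all the expectations.

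Suppose that $\Xi\le1/2$. For $z=\tau e^{\mathrm i\varphi}$ with $|\varphi|\le\pi$, let $S$ be a diagonal square root of $(z-\Gamma)^{-1}$, and let $X=S(\hat\Gamma-\Gamma)S$. Since $|z-v_k|\ge|\tau-v_k|$, we have $\|X\|_{HS}\le\Xi$. Thus $z-\Gamma-t(\hat\Gamma-\Gamma)$ is invertible for $0\le t\le1$, and exactly $s$ eigenvalues of $\hat\Gamma$ exceed $\tau>n^{-a}$. By residues,
$$\hat P-P=-\frac1{2\pi\mathrm i}\oint SX(I-X)^{-1}S\,dz,\qquad \hat B-B=-\frac1{2\pi\mathrm i}\oint SX(I-X)^{-1}S\,\frac{dz}z.$$
Moreover,
$$\|\Lambda^{1/2}S\|^2=\sup_k\frac{v_{\min(k,s)}}{|z-v_k|}\le C\min(s,|\varphi|^{-1}),$$
and the integral of this bound over $\varphi$ is $O(\log 2s)$. The two Hilbert–Schmidt norms are therefore at most $C\Xi\log(2s)$ and $Cv_s\Xi\log(2s)$, which proves the first two claims.

For the third, the term of $\hat P-P$ that is linear in $X$ has mean zero. The weighted norm of the remainder is at most $Cv_s\Xi^2\log(2s)$. □

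The next lemma is a block form of a known Gaussian inequality; see [8].

**Lemma 2.** *If $F_j$ is a square-integrable function of $(x_{ij})_{i\in\mathcal I}$ for each $j$, then $\mathrm{Var}(\sum_jF_j)\le\lambda_+\sum_j\mathrm{Var}(F_j)$.*

**Proof.** Let $\Pi_j$ be the projection onto the Gaussian linear space generated by $(x_{ij})_{i\in\mathcal I}$. Condition (A3) gives the inequality for linear $F_j$, which is equivalent to $\sum_j\Pi_j\preceq\lambda_+I$. The component of $F_j$ in the $m$th Wiener chaos lies in the range of $\Pi_j^{\otimes m}$, and
$$\sum_j\Pi_j^{\otimes m}\preceq\sum_j\Pi_j\otimes I^{\otimes(m-1)}\preceq\lambda_+I.$$
So the inequality holds in every chaos of order $m\ge1$. Summing over $m$ completes the proof. □

**Lemma 3.** *Suppose that $\theta<\gamma$, $h\le n^{2/11}$ and $hq^{1/r}\le n^{1/3}$. Let $x=\max\{0,\log(hq^{1/\gamma}/\bar n)\}$. There is a number $G\ge1$ with*
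$$\log G\le\frac{(L+1)x^2}{2\log J}+C(1+x)\tag{A.1}$$
*such that the following holds. If $Gh^{r+\nu}=O(\bar n)$, then $\hat b_j=b_j+\zeta_j+\varrho_j$, where $\zeta_j$ is centred and lies in a fixed $h$-dimensional space, and*
$$\|\mathrm{Cov}(\zeta_j)\|\le Ch^{1-2b-\nu},\qquad \mathrm E\|\varrho_j\|^2\le Ch^{1-2b}.$$

**Proof.** *Step 1: one update.* At level $s$, let $P$, $B$ and $\Lambda$ denote the block-diagonal operators. Put
$$e=\Lambda^{1/2}(f-\boldsymbol b),\qquad m=\|\mathrm Ee\|,\qquad \omega=\|\mathrm{Cov}(e)\|,\qquad V=\operatorname{tr}\mathrm{Cov}(e).$$
Raising $s$ multiplies $e$ by a contraction, so it increases none of $m,\omega,V$. Define
$$\tilde\Sigma=\Lambda^{-1/2}\Sigma\Lambda^{-1/2},\qquad g=\Lambda^{1/2}(\hat P-P)\boldsymbol b,$$
$$E_1=\Lambda^{1/2}(\hat P-P)\Lambda^{-1/2},\qquad E_2=\Lambda^{1/2}(\hat B-B)\Lambda^{1/2}.$$
Let $\xi$ be the average in (3) minus its conditional mean $\Sigma(\boldsymbol b-f)$. Then (3) becomes
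$$e^+=P(I-\eta\tilde\Sigma)e-\Lambda^{1/2}(I-P)\boldsymbol b+\{(E_1-\eta E_2\tilde\Sigma)e+g\}+\eta\Lambda^{1/2}\hat B\xi.\tag{A.2}$$

We have $\|\tilde\Sigma\|\le\lambda_+$ and $\|\Lambda^{1/2}(I-P)\boldsymbol b\|^2\le Cqs^{-r}$. By Lemma 1, each block of $E_1$ and $E_2$ has mean squared Hilbert–Schmidt norm at most $\delta_s^2$. Since $\|\Lambda_{j,s}^{-1/2}b_j\|^2\le C\sum_kk^{a-2b}\le C$ and $a\ge2$, Lemma 1 also gives
$$\mathrm E\|g_j\|^2\le C/\bar n,\qquad \|\mathrm Eg_j\|\le C/\bar n.$$
Every level used satisfies $s^r\le Ch^rq\le\bar n^2$, so $\|\mathrm Eg\|^2\le Cqs^{-r}$. Therefore
$$e^+=\bar Ae+\bar c+\zeta,\qquad \|\bar A-P(I-\eta\tilde\Sigma)\|\le C\delta_s,\qquad \|\bar c\|^2\le Cqs^{-r},\tag{A.3}$$
where $\bar A$ and $\bar c$ are deterministic and $\mathrm E(\zeta\mid f)=0$. In particular, $\mathrm{Cov}(e^+)=\bar A\,\mathrm{Cov}(e)\bar A^*+\mathrm{Cov}(\zeta)$.

The innovation $\zeta$ has two parts. The first is the conditionally centred term in braces in (A.2). Given $f$, its $j$th block depends only on $(x_{ij})_{i\in\mathcal I}$. Because $\|\mathrm E(e\otimes e)\|\le m^2+\omega$, each block has mean square at most $C\{\delta_s^2(m^2+\omega)+1/\bar n\}$. By Lemma 2, applied conditionally on $f$, the same bound holds for the norm of the covariance of this part. Its total mean square is at most $C\{\delta_s^2(m^2+V)+q/\bar n\}$.

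The second part is the last term of (A.2). By (A3) and (A4),
$$\mathrm{Cov}(\xi\mid f)\preceq C\bar n^{-1}(1+\|e\|^2)\Lambda.$$
Also $\Lambda^{1/2}\hat B\Lambda^{1/2}=P+E_2$ is independent of $(f,\xi)$, and $P$ has rank $qs$. Combining the two parts gives
$$\|\mathrm{Cov}(\zeta)\|\le C\Big\{\delta_s^2(m^2+\omega)+\frac{1+m^2+V}{\bar n}\Big\},\qquad \mathrm E\|\zeta\|^2\le C\frac{(q+s)s}{\bar n}(1+m^2+V).\tag{A.4}$$

*Step 2: one stage.* On the range of $P$, the spectrum of $P\tilde\Sigma P$ lies in $[\lambda_-,\lambda_+]$. On this interval the Chebyshev polynomial satisfies $|\prod_{k=1}^L(1-\eta_k\lambda)|\le2\kappa^{-L}$. Since $\eta_0=0$ and $\delta_s\to0$, the product of the operators $\bar A$ over a stage has norm at most $3\kappa^{-L}\le J^{-r/2}/2$.

Let $s_l=J^l$, $T_l=qs_l^{-r}$ and $\chi_l=(q+s_l)s_l/\bar n$. A subscript $l$ on $m,\omega,V$ refers to the end of stage $l$. Initially $m^2\le Cq$ and $\omega=V=0$. By (A.3),
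$$m_l\le\tfrac12J^{-r/2}m_{l-1}+CT_l^{1/2}.$$
Hence $m^2\le CT_l$ throughout stage $l$.

By (A.4), each update multiplies $1+T_l+V$ by at most $C(1+\chi_l)$. Thus
$$V_l\le\tfrac14J^{-r}V_{l-1}+C\chi_l(1+\chi_l)^L(1+T_l+V_{l-1}).$$
Put $Y_l=1+V_l/(1+T_l)$. Since $1+T_{l-1}\le J^r(1+T_l)$, we obtain $Y_l\le(1+C\chi_l)^{L+1}Y_{l-1}$. So, throughout stage $l$,
$$1+m^2+V\le C(1+T_l)G_l,\qquad G_l=\prod_{l'\le l}(1+C\chi_{l'})^{L+1}.$$

The first bound in (A.4) now gives
$$\omega_l\le\tfrac12J^{-r}\omega_{l-1}+CW_l,\qquad W_l=\{s_l^2T_l+(1+T_l)G_l\}/\bar n.$$
As $W_{l-1}\le J^rW_l$, it follows that $\omega_l\le CW_l$.

*Step 3: the output.* Let $s$ and $G$ be the final values of $s_l$ and $G_l$. Then $hq^{1/r}\le s\le Jhq^{1/r}$, and
$$\log G\le(L+1)\sum_{l\ge0}\log(1+Ce^xJ^{-l})+o(1).$$
This proves (A.1). Since $s^2h=o(\bar n)$, the final iterate satisfies
$$m^2\le Ch^{-r},\qquad \omega\le C(s^2h^{-r}+G)/\bar n\le Ch^{-r-\nu}.$$

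Take $\zeta_j=P_{j,h}(f_j-\mathrm Ef_j)$. Its covariance has norm at most $Ch^a\omega\le Ch^{1-2b-\nu}$. The remainder is
$$\varrho_j=P_{j,h}(\mathrm Ef_j-b_j)-(I-P_{j,h})b_j+(\hat P_{j,h}-P_{j,h})(f_j-b_j)+(\hat P_{j,h}-P_{j,h})b_j.$$
By (A2) and Lemma 1 at level $h$, the mean squares of these terms are at most
$$Ch^am^2,\qquad Ch^{1-2b},\qquad C\delta_h^2s^a(m^2+\omega),\qquad C/\bar n.$$
Here $(s/h)^a\le Cq^{a/r}\le Cn^{1/2}$, so $\delta_h^2(s/h)^a\to0$. All four terms are therefore $O(h^{1-2b})$. □

**Proof of the upper bounds in Theorems 1 and 2.** Suppose that Lemma 3 applies, and put $\tau=h^{1-2b}$. For $\nu=1$ it gives $\mathrm E\|\hat b_j-b_j\|^2\le C\tau$.

For $\nu=1/2$, independence of the two copies gives $\mathrm E\langle\zeta_j,\zeta_j'\rangle^2\le C\tau^2$ and $\mathrm E\langle\zeta_j,b_j+\varrho_j'\rangle^2\le C\tau(\|b_j\|^2+\tau)$. Hence
$$\mathrm E\big|\langle\hat b_j,\hat b_j'\rangle-\|b_j\|^2\big|\le C(\tau+\tau^{1/2}\|b_j\|).$$
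If $b_j=0$ or $\|b_j\|^2\ge4\tau\log n$, each vote is wrong with probability $o(1)$, by Markov's inequality. The majority is then wrong with probability smaller than any power of $n$. A union bound over $j$ gives $\mathcal S_n\le4\tau\log n$.

It remains to choose $h$. For $\theta<\theta_\nu$, take $h=\lfloor\bar n^{1/(r+\nu)}\rfloor$. Then $hq^{1/r}\le n^{1-\theta_\nu}$, $x=0$ and $G=O(1)$. By (4), Lemma 3 applies, and the upper bounds in (i) follow.

For $\theta_\nu<\theta<\gamma$, fix $\epsilon_0\in(0,1)$ and take $h=\lceil n^{1-\theta/\gamma}e^{(1-\epsilon_0)x_\nu}\rceil$. Then $hq^{1/r}=n^{1-\theta+o(1)}$, and (4) gives the size conditions of Lemma 3. By (A.1),
$$\log\frac{Gh^{r+\nu}}{\bar n}\le\Big\{\frac{2(L+1)\log\kappa}{r\log J}(1-\epsilon_0)^2-1+o(1)\Big\}\Delta_\nu\log n.$$
The fraction in braces tends to one as $L\to\infty$, so the right side is negative for a large fixed $L$. Since $\epsilon_0$ is arbitrary, the upper bounds in (ii) follow. Those in (iii) hold because $\|b_j\|\le C$ on $\mathcal P_n$. □

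## Appendix B. Auxiliary lemmas and proof of the lower bounds

We reduce the problem to the following simple one. A *reduced experiment with attenuation $\alpha$* has a parameter $w\in\mathbb R^H$ of known norm. It consists of $n$ independent centred Gaussian pairs $(\tilde z_i,\tilde y_i)\in\mathbb R^H\times\mathbb R$ with
$$\mathrm{Cov}(\tilde z_i)=I,\qquad \mathrm{Var}(\tilde y_i)=1,\qquad \mathrm{Cov}(\tilde z_i,\tilde y_i)=\alpha_iw,$$
where the $\alpha_i$ are known and $|\alpha_i|\le\alpha$.

Let $H=2h$ and $w_0=(2h)^{-(r+1)/2}$, and set
$$\mathcal W_1=\{\pm w_0\}^h\times\{0\}^h,\qquad \mathcal W_2=\{0\}^h\times\{\pm w_0\}^h.$$
The next lemma contains the classical calculations of Assouad and Ingster [11, 18].

**Lemma 4.** *Suppose that $h\le n$ and $n\alpha^2h^{-r-\nu}\to0$. The following hold uniformly over reduced experiments with attenuation $\alpha$.*

(a) *If $\nu=1$, two elements of $\mathcal W_1$ that differ in one sign give laws at total variation distance $o(1)$.*

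(b) *If $\nu=1/2$, the uniform mixtures over $\mathcal W_1$ and $\mathcal W_2$ are at total variation distance $o(1)$.*

**Proof.** In both cases $\alpha^2\|w\|^2\to0$. In (a), the Kullback–Leibler divergence is $\sum_i2\alpha_i^2w_0^2/(1-\alpha_i^2\|w\|^2)=o(1)$.

In (b), compare either mixture with the standard normal law. For independent draws $w,w'$ from the mixing distribution,
$$1+\chi^2=\mathrm E\prod_i(1-\alpha_i^2\langle w,w'\rangle)^{-1}\le\mathrm E\exp(2n\alpha^2|\langle w,w'\rangle|).$$
This tends to one, because $\langle w,w'\rangle/w_0^2$ is a sum of $h$ independent signs and $n\alpha^2w_0^2\sqrt h\to0$. □

**The chain.** Fix $\lambda_-<\lambda_-'<1<\lambda_+'<\lambda_+$, and define $\kappa'$ from $\lambda_\pm'$ as $\kappa$ is defined from $\lambda_\pm$. For an integer $d\ge2$, let $A$ be the following symmetric tridiagonal matrix of order $d+1$. Its leading $d\times d$ block has diagonal entries $(\lambda_+'+\lambda_-')/2$ and off-diagonal entries $-(\lambda_+'-\lambda_-')/4$. The remaining entries are
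$$A_{d+1,d+1}=1,\qquad A_{d,d+1}=-\tfrac12\min(\lambda_+-\lambda_+',\ \lambda_-'-\lambda_-).$$
The spectrum of $A$ lies in a compact subinterval of $(\lambda_-,\lambda_+)$ that does not depend on $d$. Such matrices are the classical hard instances for first-order optimization [16].

Define $\vartheta\in\mathbb R^{d+1}$ by $\vartheta_{d+1}=1$ and $(A\vartheta)_t=0$ for $t\ge2$. In the leading block, this recurrence has characteristic roots $\kappa'$ and $1/\kappa'$. Hence
$$|\vartheta_t|\le C\kappa'^{\,d-t},\qquad A\vartheta=(c_d,0,\dots,0)^\top,\qquad |c_d|\le C\kappa'^{\,d}.\tag{B.1}$$

Take dimensions $D_1,\dots,D_d$ and put $\varepsilon_t=(n/D_t)^{1/2}$. Assume that
$$H\le n^{1/4},\qquad d\le\log n,\qquad \max_t\varepsilon_t\to0.\tag{B.2}$$
For matrices $u_t\in\mathbb R^{D_t\times H}$ and $u_{d+1}=I_H$, put $u=\operatorname{diag}(u_1,\dots,u_{d+1})$ and
$$\Omega(u)=I+u\{(A^{-1}-I)\otimes I_H\}u^\top.$$
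The *chain model* consists of $n$ independent copies of
$$z=(z_1,\dots,z_{d+1})\sim N(0,\Omega(u)^{-1}),\qquad y=\sum_{t=1}^{d+1}\vartheta_t\langle u_tw,z_t\rangle+\epsilon,\qquad \epsilon\sim N(0,1).\tag{B.3}$$
The coefficient of $z_{d+1}$ is $w$. Let $Z_t$ be the matrix whose rows are the $n$ copies of $z_t$, and let $Z=(Z_1,\dots,Z_d)$.

Put $\iota=Hn^{-1/2}\log n$. Let $\mathcal U$ be the set of $u$ such that, for every $t\le d$,
$$\|u_t^\top u_t-\rho_tI\|\le\iota\quad\text{for some }\rho_t\in[1-\varepsilon_t,1+\varepsilon_t].$$
The matrix $\Omega(u)$ is the identity on the orthogonal complement of the columns of $u$. In the orthonormal basis $u(u^\top u)^{-1/2}$ of their span, it equals
$$I+(u^\top u)^{1/2}\{(A^{-1}-I)\otimes I_H\}(u^\top u)^{1/2}.$$
For $u\in\mathcal U$ it is therefore positive definite. In the same basis, its inverse is
$$A_\rho\otimes I_H+O(\iota),\qquad\text{for some }A_\rho\text{ with }\|A_\rho-A\|=o(1).\tag{B.4}$$

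The next lemma is the key step. The device of integrating a low-rank perturbation of the precision matrix against a tilted Gaussian prior is adapted from Verzelen and Gassiat [19].

**Lemma 5.** *Under (B.2), there is a prior on $\mathcal U$, invariant under $u_t\mapsto O_tu_t$ for orthogonal $O_t$, $t\le d$, with the following property. Uniformly in $w$, the marginal law of the data in (B.3) is within total variation distance $o(1)$ of a law under which:*

(a) *the distribution of $Z$ does not depend on $w$;*

(b) *given $Z$, an invertible linear map turns the remaining data into a reduced experiment with attenuation $\alpha=C^d\prod_{t\le d}\varepsilon_t$. The map and the $\alpha_i$ depend only on $Z$ and $\|w\|$.*

**Proof.** *Step 1: two normalizations of one measure.* Let $\mathfrak m$ be the measure on $(u,Z,Z_{d+1})$ with density
$$\exp\Big\{-\frac12\sum_{t\le d}D_t\|u_t\|_F^2-\frac12\sum_{i\le n}z^{(i)\top}\Omega(u)z^{(i)}\Big\},$$
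where $z^{(i)}$ is the $i$th copy of $z$. Let $\mathbb P$ be its normalized restriction to $\{u\in\mathcal U\}$. The $u$-marginal of $\mathbb P$ is our prior, and it has the stated invariance. Given $u$, the covariates follow (B.3).

Put $G_t=Z_tZ_t^\top/D_t$ and
$$\mathcal Z=\{\|G_t-I\|\le C_1\varepsilon_t\text{ for all }t\le d\}.$$
Given $u\in\mathcal U$, the matrix $Z_tZ_t^\top$ is the sum of two terms. One is a standard Wishart matrix with $D_t-H$ degrees of freedom. The other is the Gram matrix of $n$ independent Gaussian vectors in $\mathbb R^H$ with bounded covariance. The usual singular value bounds for Gaussian matrices give $\mathbb P(\mathcal Z^c)\le Cde^{-cn}$ for a large constant $C_1$.

Let $\mathbb Q$ be the normalized restriction of $\mathfrak m$ to $\mathcal Z$. Given $Z$, the exponent splits over the $H$ columns of $(u_1,\dots,u_d,Z_{d+1})$. For column $l$, put $U_t^l=Z_tu_t^l\in\mathbb R^n$ for $t\le d+1$, and $U^l=(U_1^l,\dots,U_{d+1}^l)$. For $t\le d$, let $u_t^{l\perp}$ be the component of $u_t^l$ in $\ker Z_t$. Then
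$$D_t\|u_t^l\|^2=U_t^{l\top}G_t^{-1}U_t^l+D_t\|u_t^{l\perp}\|^2.$$
Write $\mathbf A=A\otimes I_n$ and $F=\operatorname{diag}(G_1^{-1}-I,\dots,G_d^{-1}-I,0)$. Given $Z\in\mathcal Z$, the columns are thus independent and identically distributed, with
$$U^l\sim N\{0,(\mathbf A^{-1}+F)^{-1}\}.\tag{B.5}$$
The $u_t^{l\perp}$ are independent of $U^l$ and Gaussian, with covariance $I/D_t$ on $\ker Z_t$. As $\|F\|=o(1)$ and $\mathcal Z$ is compact, $\mathbb Q$ is well defined.

It follows that, given $Z$, the columns of $u_t$ are independent centred Gaussian vectors. Their common covariance has norm $O(1/D_t)$ and trace $\rho_t=1+O(\varepsilon_t^2)$. Hence $\mathrm E_{\mathbb Q}\|u_t^\top u_t-\rho_tI\|_F^2\le CH^2/n$, and Markov's inequality gives $\mathbb Q(\mathcal U^c)\le Cd/\log^2n$.

Since $\mathbb P(\cdot\mid\mathcal Z)=\mathbb Q(\cdot\mid\mathcal U)$, the two laws are within $o(1)$ in total variation. This remains true after the responses are generated from both by (B.3). Property (a) is immediate under $\mathbb Q$.

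*Step 2: attenuation.* The response vector is $\mathbf y=\sum_lw_l\sum_t\vartheta_tU_t^l+\boldsymbol\epsilon$. Under $\mathbb Q$ and given $Z$, it is jointly Gaussian with the columns $U_{d+1}^l$ of $Z_{d+1}$. Its covariance is at least $I$ and depends on $w$ only through $\|w\|$. The columns are independent, with a common covariance that is at least $cI$.

Expand $(\mathbf A^{-1}+F)^{-1}=\mathbf A\sum_m(-F\mathbf A)^m$ in (B.5) and use (B.1). This gives
$$\mathrm{Cov}(\mathbf y,U_{d+1}^l\mid Z)=w_lR,\qquad R=c_d\sum_{m\ge0}\big[(-F\mathbf A)^m\big]_{1,d+1}.$$
Because $A$ is tridiagonal, the $m$th term is a sum over at most $3^m$ walks from $1$ to $d+1$ with steps in $\{-1,0,1\}$. Each walk visits all of $1,\dots,d$, so its product contains every block $F_1,\dots,F_d$. As $\|F_t\|\le C\varepsilon_t$,
$$\|R\|\le|c_d|\prod_{t\le d}\varepsilon_t\sum_{m\ge d}C^m(\max_t\varepsilon_t)^{m-d}\le C^d\prod_{t\le d}\varepsilon_t,$$
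after enlarging $C$. Now whiten $\mathbf y$ and the columns of $Z_{d+1}$, and rotate them by the singular vectors of the whitened $R$. This proves (b), with the singular values as the $\alpha_i$. □

To turn scores into curves, let $\{\psi_k\}$ be the cosine basis. A *curve with band $(s,2s]$* is $\sum_k\bar v_k^{1/2}z_k\psi_k$, where $\bar v_k$ equals $2k^{-a}$ below the band, $k^{-a}$ in it, and $k^{-a}/2$ above it. Outside the band, the $z_k$ are standard normal and independent of all other scores.

**Lemma 6.** *Suppose that the scores in the band have covariance $\rho I+o(s^{-3/2})$ in operator norm, where $\rho=1+o(1)$. Suppose that the coefficient function is $\sum_{s<k\le2s}k^{a/2}t_k\psi_k$ with $|t_k|\le(2s)^{-(r+1)/2}$. Then this predictor satisfies (A1) and (A2). The same is true after adding $\psi_1$ to the coefficient function.*

**Proof.** If the covariance were exactly $\rho I$, the $k$th eigenvalue gap would be at least $k^{-a-1}/4$. The actual covariance operator differs from that one only on the band, by $o(s^{-a-3/2})$ in norm. Weyl's inequality gives (A1), since $M\ge5$.

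By the Davis–Kahan theorem, the eigenfunctions in the band move by $o(s^{-1/2})$. The others do not move. The coefficient function has $\psi_k$-coordinates at most $(2s)^{-b}$ and norm at most $s^{1/2}(2s)^{-b}$. Its coordinates in the true eigenbasis are thus at most $(1+o(1))(2s)^{-b}$ in the band and zero elsewhere, which gives (A2). Finally, $\psi_1$ is the first eigenfunction, so adding it preserves (A2). □

**Proof of the lower bounds in Theorems 1 and 2.**

*Step 1: construction for $\theta_\nu<\theta<\gamma$.* Fix $\epsilon_0>0$ and put
$$x=2(1+\epsilon_0)\sqrt{r^{-1}\Delta_\nu\log\kappa'\,\log n},\qquad h=\lceil n^{1-\theta/\gamma}e^x\rceil,\qquad d=\Big\lfloor\frac{r(x-\sqrt x)}{2\log\kappa'}\Big\rfloor.$$
With $q'=\lfloor(q-2)/d\rfloor$, define
$$s_t=\Big\lfloor h\Big(\frac{q'}{\kappa'^{\,2(d-t)}\log^2n}\Big)^{1/r}\Big\rfloor,\qquad D_t=q's_t.\tag{B.6}$$
Then
$$\log(D_t/n)=x-2r^{-1}(d-t)\log\kappa'+O(\log\log n)\ge\sqrt x/2,$$
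and (B.2) holds. Summing over $t$ gives
$$\sum_{t\le d}\log(D_t/n)=\frac{rx^2}{4\log\kappa'}+o(\log n)=\{(1+\epsilon_0)^2\Delta_\nu+o(1)\}\log n.$$
Since $C^d=n^{o(1)}$ and $nh^{-r-\nu}\le n^{\Delta_\nu}$, the attenuation in Lemma 5 satisfies
$$n\alpha^2h^{-r-\nu}\to0.\tag{B.7}$$

Draw $u$ from the prior of Lemma 5, and let $w\in\mathcal W_1\cup\mathcal W_2$. Give predictors 1 and 2 the band $(h,2h]$, and fill these bands with the two halves of $z_{d+1}$. For each $t\le d$, give $q'$ further predictors the band $(s_t,2s_t]$, and fill their bands with $z_t$. Any remaining predictors are independent of the rest, with eigenpairs $(k^{-a},\psi_k)$.

Choose the coefficient functions so that they reproduce (B.3). Then add $\psi_1$ to $b_j$ for every $j\ge3$, and add the known intercepts to the responses. Both additions can be subtracted from the data, so the experiment is equivalent to the chain model. Exactly one of $b_1,b_2$ is nonzero, and every nonzero $b_j$ has $\|b_j\|^2\ge ch^{1-2b}$.

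*Step 2: membership in $\mathcal P_n$.* By invariance of the prior, $u_tw$ and each column of $u_t(u_t^\top u_t)^{-1/2}$ have uniformly distributed directions. For each $w$, with probability $1-o(1)$, all entries of all these unit directions are at most $C(\log n/D_t)^{1/2}$. We work on this event.

Since $\|w\|^2\le h^{-r}$, (B.1) and (B.6) give
$$\|\vartheta_tu_tw\|_\infty^2\le\frac{C\kappa'^{\,2(d-t)}h^{-r}\log n}{q's_t}\le(2s_t)^{-r-1}.$$
For a predictor filled from $z_t$ with $t\le d$, (B.4) shows that the band covariance is $I+O(h\log n/q')$. By (4),
$$s_t\le n^{7/22},\qquad h\le n^{2/11},\qquad q'\ge n^{15/22}.$$
Hence $s_t^{3/2}h\log n/q'\le n^{-1/44}\log n\to0$.

For predictors 1 and 2, the band covariance is $(A_\rho)_{d+1,d+1}I+O(\iota)$. Here $(A_\rho)_{d+1,d+1}=1+o(1)$ and $h^{3/2}\iota\le2n^{-1/22}\log n\to0$. Lemma 6 now gives (A1) and (A2).

By (B.4), the covariance of all the scores has spectrum in a fixed compact subinterval of $(\lambda_-,\lambda_+)$. Its within-predictor blocks are $I+o(1)$ uniformly. This gives (A3).

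*Step 3: estimation.* Let $\nu=1$ and draw $w$ uniformly from $\mathcal W_1$. Any estimator $\hat b_1$ yields guesses $\operatorname{sign}\langle\hat b_1,\psi_{h+l}\rangle$ for the signs of $w_1,\dots,w_h$. By Lemmas 4(a) and 5 and by (B.7), the expected number of wrong guesses is at least $(1/2-o(1))h$. So at least $h/4$ guesses are wrong with probability at least $1/3-o(1)$.

Each wrong guess contributes at least $h^aw_0^2\ge ch^{-2b}$ to the squared error. After discarding the exceptional event of Step 2, some member of $\mathcal P_n$ satisfies
$$\Pr(\|\hat b_1-b_1\|^2\ge ch^{1-2b})\ge1/4.$$
Hence $\mathcal R_n\ge ch^{1-2b}$.

*Step 4: selection.* Let $\nu=1/2$. The mixtures over $\mathcal W_1$ and $\mathcal W_2$ have different sets of relevant predictors. By Lemmas 4(b) and 5 and by (B.7), they are within $o(1)$ in total variation. So every procedure succeeds with probability at most $1/2+o(1)$ at one of the constructed members of $\mathcal P_n$. Hence $\mathcal S_n\ge ch^{1-2b}$.

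Letting $\epsilon_0\downarrow0$ and $\lambda_\pm'\to\lambda_\pm$ proves the lower bounds in (ii).

*Step 5: the other regimes.* For $\theta>\gamma$, use the same construction with $h=1$ and a fixed $d\ge2$ such that $d(\theta/\gamma-1)>1$. Now (B.6) gives $D_t/n=n^{\theta/\gamma-1+o(1)}$, so (B.2) and (B.7) hold. Since $s_t\le q^{1/5}$, the conditions of Lemma 6 hold as in Step 2. Steps 3 and 4 then give constant lower bounds, which proves (iii).

For $\theta<\theta_\nu$, take independent predictors. Give predictors 1 and 2 standard normal scores in the band $(h,2h]$, with coefficient vector $w$. Rescaling the response gives a reduced experiment with attenuation one. With $h=\lceil n^{1/(r+\nu)}\log n\rceil$, Lemmas 4 and 6 and the arguments of Steps 3 and 4 prove the lower bounds in (i). □
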